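\documentclass[]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newcommand{\CR}{\mathit{CR}}
\newcommand{\ta}{\tau_{\rm all}}
\newcommand{\tb}{\tau_{\rm half}}

\title{The Price of an Unknown Log-Concave Control Distribution in a Semi-Supervised Two-Component Mixture Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\begin{abstract}
When only some patients respond to a treatment, its effect is described by the fraction of responders and the size of their shift. We ask how much accuracy in this pair is lost because the control distribution is known only through a control group. We construct a randomized confidence region that has finite-sample coverage for every control distribution. If the control density is log-concave, then with $m$ controls and $n$ treated patients its squared Hellinger radius is, with high probability and up to logarithmic factors, at most
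\[
\min(m,n)^{-1}+\min(m,n)^{-3/4}(m+n)^{-1/5},
\]
uniformly in the treatment effect. We prove that no region valid for all log-concave densities has a smaller worst-case order. Thus, up to logarithms, the optimal rate in a balanced trial is $n^{-19/20}$, and $n^{5/4}$ controls are necessary and sufficient to guarantee the rate $1/n$ that is available when the control distribution is known.
\end{abstract}

\section{Introduction}

In a trial with a control group and a treatment group, some treated patients may be unaffected by the treatment. Mixture models have long been used for this situation$^{1,2,3}$. A treatment that helps everyone a little and one that helps half the patients twice as much have the same average effect, and the mixture model lets the data distinguish between them.

Let $X_1,\dots,X_m$ be an iid sample from the control distribution $F$, and let $Y_1,\dots,Y_n$ be an independent iid sample from
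\begin{equation}
G_\tau(x)=(1-\theta)F(x)+\theta F(x-\delta),\qquad \tau=(\theta,\delta)\in\Theta=[0,1]\times[0,\infty). \label{mod}
\end{equation}
Write $N=m+n$ and $k=\min(m,n)$, and let $K=\delta/\sigma_X$ be the shift in units of the standard deviation of $F$. Lubich, Jeske and Yao$^4$ derived large-sample intervals for $\theta$ and $\delta$ from moment estimators, without a parametric model for $F$. Their intervals are wide when $K$ is small, and they asked for more efficient inference and for joint confidence regions. Some of this width is unavoidable even for a known $F$, since poorly separated components are hard to resolve$^{5,6}$. This leaves the question of how much is lost by not knowing $F$.

Results for neighboring problems suggest that almost nothing is lost. Huang$^7$ showed that a two-sample test detects a sparse effect in \eqref{mod} at the known-$F$ boundary for generalized Gaussian $F$. Saha, Das and Laha$^8$ studied efficient estimation in the case $\theta=1$ under log-concavity. For the center of an unknown symmetric log-concave density, Compton and Valiant$^9$ attained the known-density rate up to logarithms, and Wang and Gao$^{10}$ removed the logarithms. The polynomial loss found by Compton and Valiant$^9$ uses densities that are not log-concave. None of these results treats the pair $(\theta,\delta)$. One could substitute an estimate of $F$, but the minimax squared Hellinger error of a log-concave density estimate$^{11,12}$ is of order $n^{-4/5}$, far from the parametric order $1/n$.

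Our main result is that the optimal worst-case squared Hellinger radius of a confidence region for $(\theta,\delta)$, over log-concave $F$, is
\begin{equation}
r_{m,n}=\frac1k+\frac{1}{k^{3/4}N^{1/5}} \label{rate}
\end{equation}
up to powers of $\log k$. So the presence of non-responders creates a polynomial price within the log-concave class. The reason is that information about $\theta$ comes from the curvature of the log-density, which can be concentrated at kinks that the data cannot locate. The region that attains \eqref{rate} needs log-concavity only for its size. Its coverage holds for every $F$.

Section 2 introduces the measure of size and a decomposition of the difference between two mixtures. Section 3 constructs the region. Section 4 gives the upper and lower bounds and compares the region with the moment intervals. Sections 5 and 6 contain a summary and open questions, and the proofs are in the appendices.

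\section{Preliminaries}

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. A distribution function and its measure share a symbol, and $F$ is called log-concave if it has a log-concave density $f$. For $v\in[0,1]$ put $v^*=\min(v,1-v)$. Throughout, $k\ge4$, $\alpha\in(0,1)$ and $L=\log(k/\alpha)$.

\subsection{Distance Between Treatment Effects}

Let $H^2(g,g')=\int(\sqrt g-\sqrt{g'})^2$. With $g_\tau$ the density of $G_\tau$, put
\[
H_F(\tau,\tau')=H(g_\tau,g_{\tau'}).
\]
When $F$ is known, the number of treated patients needed to distinguish $\tau$ from $\tau'$ is of order $1/H_F^2(\tau,\tau')$. In particular, if $H_F^2(\tau,\tau')\le\eta^2/n$, every $1-\alpha$ confidence region contains $\tau'$ with probability at least $1-\alpha-\eta$ when $\tau$ is true. We therefore measure a region by its squared radius, the supremum of $H_F^2(\tau,\tau')$ over the points $\tau'$ that it contains. The benchmark is $1/n$. This measure remains meaningful for rare responders and small shifts, where $\theta$ and $\delta$ are weakly identified.

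\subsection{Difference of Two Mixtures}

Take $\tau_1=(\theta_1,\delta_1)$ and $\tau_2=(\theta_2,\delta_2)$ with $\delta_1\le\delta_2$, and put $\delta_0=0$. Define
\begin{gather*}
F_j(x)=F(x-\delta_j),\quad f_j=F_j',\quad P_1=F_0-F_1,\quad P_2=F_1-F_2,\quad W=P_1+P_2,\\
D=G_{\tau_2}-G_{\tau_1},\qquad Q=(G_{\tau_1}+G_{\tau_2})/2,\qquad q=Q'.
\end{gather*}
For positive, smooth, log-concave $f$, let $\psi=f'/f$. We call $\mu(dt)=-\psi'(t)\,dt$ the curvature measure.

\begin{prop}\label{dec}
Let $f$ be positive, smooth and log-concave, and let $\delta_2>0$. Then $D'=S-R$, where
\[
S=\frac{W'}{W}D,\qquad R=\theta_1\Big\{f_1-\frac{P_2f_0+P_1f_2}{W}\Big\},
\]
and
\begin{equation}
|S|\le q|D|/Q^*,\qquad 0\le R\le\theta_1f_1\le2q. \label{SR}
\end{equation}
If $\delta_1\in\{0,\delta_2\}$, then $R=0$. Otherwise
\begin{equation}
R(x)=\theta_1\frac{P_1(x)P_2(x)}{W(x)}\int\Gamma(x,t)\,\mu(dt),\qquad
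\Gamma(x,t)=\begin{cases}\{F_0(x)-F(t)\}_+/P_1(x),&x\le t+\delta_1,\\ \{F(t)-F_2(x)\}_+/P_2(x),&x\ge t+\delta_1.\end{cases} \label{green}
\end{equation}
For fixed $t$, the function $\Gamma(\cdot,t)$ vanishes outside $[t,t+\delta_2]$, rises monotonically to $1$ at $t+\delta_1$, and then falls monotonically.
\end{prop}

Proposition \ref{dec} is proved in Appendix A. The term $S$ is controlled by the distribution functions alone. The term $R$ may have many narrow peaks, but it has one sign and lies near the curvature of $\log f$. To detect it, we will count observations in sets where a pilot sample shows high curvature.

\section{Confidence Region}

Let $s=\lfloor k/2\rfloor$ and $M=\min\{\max(m,n)-s,\,k^2\}$. The region $\CR$ is constructed as follows.
\begin{enumerate}
\item Reserve the first $s$ observations of each group. Let $V_1,\dots,V_M$ be the next $M$ observations of the larger group (the control group if $m=n$). These form the pilot sample.
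\item For $w,\rho>0$ define the bin counts and their tilted second differences
\[
b_w(u)=\#\{l:u\le V_l<u+w\},\qquad c_{w,\rho}(u)=2b_w(u)-\rho\, b_w(u-w)-\rho^{-1}b_w(u+w).
\]
Let $\mathcal A$ consist of all intervals and all sets
\begin{equation}
\{u\in I:c_{w,\rho}(u)\ge\lambda\}+(-3w,3w), \label{sets}
\end{equation}
where $I$ is an interval, $w,\rho>0$ and $\lambda\in\mathbb R$.
\item Draw independent uniform variables $U_1,\dots,U_s$ on $(0,1)$. For each candidate $\tau'=(\theta',\delta')$, apply the hypothesized treatment to the controls by setting $X_i^{\tau'}=X_i+\delta'1\{U_i\le\theta'\}$.
\item For each $e\in\{-1,1\}^s$ compute, with $0/0=0$,
\[
T_e(\tau')=\sup_{A\in\mathcal A}\frac{\big|\sum_{i\le s}e_i\{1_A(Y_i)-1_A(X_i^{\tau'})\}\big|}{\big[\sum_{i\le s}\{1_A(Y_i)+1_A(X_i^{\tau'})\}\big]^{1/2}}.
\]
Include $\tau'$ in $\CR$ if the proportion of vectors $e$ with $T_e(\tau')\ge T_{(1,\dots,1)}(\tau')$ exceeds $\alpha$.
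\end{enumerate}

No bandwidth or threshold has to be chosen. Normalized comparisons of interval counts were used to obtain Hellinger guarantees by Compton and Valiant$^9$ and Compton and Li$^{13}$. The new ingredient here is the family \eqref{sets}.

\begin{prop}\label{cov}
For every distribution $F$ and every $\tau\in\Theta$, we have $\Pr_{F,\tau}(\tau\in\CR)\ge1-\alpha$.
\end{prop}

Proposition \ref{cov} is proved in Appendix B.

\section{Optimal Size of a Confidence Region}

\begin{thm}\label{up}
For every log-concave $F$ and every $\tau\in\Theta$, with probability at least $1-1/k$,
\begin{equation}
\sup_{\tau'\in\CR}H_F^2(\tau,\tau')\lesssim\frac{L^3}{k}+\min\left\{\Big(\frac Lk\Big)^{3/4}\Big(\frac LN\Big)^{1/5},\ \frac{L^2}{kK}\right\}, \label{upper}
\end{equation}
where $1/0=\infty$.
\end{thm}

The constant does not depend on $F$, $\tau$, $m$, $n$ or $\alpha$. The lower bound already holds for the two treatments described at the start of the paper.

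\begin{thm}\label{low}
For every $\eta\in(0,1)$ there are $c,\gamma,k_0>0$ such that the following holds whenever $k\ge k_0$. Put
\[
\delta=\gamma k^{-1/4},\qquad \ta=(1,\delta),\qquad \tb=(1/2,\,2\delta).
\]
Let $\CR'$ be any region, possibly randomized, with $\Pr_{F,\ta}(\ta\in\CR')\ge1-\alpha$ for all log-concave $F$. Then there is a log-concave $F$ for which
\[
H_F^2(\ta,\tb)\ge c\,r_{m,n}\qquad\text{and}\qquad {\Pr}_{F,\tb}(\ta\in\CR')\ge1-\alpha-\eta.
\]
\end{thm}

Theorems \ref{up} and \ref{low} are proved in Appendices B and C. Table 1 shows their consequences for design. Its last row includes known $F$ because one can then simulate $n^2$ controls.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
Information about $F$ & Optimal squared radius\\
\midrule
$m=n$ controls & $n^{-19/20}$\\
$n\le m\le n^{5/4}$ controls & $n^{-3/4}m^{-1/5}$\\
$m\ge n^{5/4}$ controls, or $F$ known & $n^{-1}$\\
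\bottomrule
\end{tabular}
\caption{Worst-case rates over log-concave $F$ and $\tau\in\Theta$, up to logarithmic factors.}
\end{table}

For the distribution in Theorem \ref{low} with $m=n$, someone who knows $F$ can decide whether all or half of the patients respond from $O(n^{19/20})$ treated patients. The region $\CR'$ fails to do so with $n$ patients in each group. By the last term of \eqref{upper}, such a polynomial loss is confined to small $K$, which is also where the moment intervals are widest.

The exponent has a simple heuristic explanation. Put $w=N^{-1/5}$. A log-concave density can have about $1/w$ kinks, each changing its slope by about $w$, whose positions the data determine only to within about $w$. Each kink contributes about $w^2\delta^3$ to $H_F^2(\ta,\tb)$, for a total of $w\delta^3$. Without the positions only a signal of order $\delta^4$ can be used. That signal is lost at $\delta\asymp k^{-1/4}$, where $w\delta^3$ equals the second term of \eqref{rate}.

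No comparison of two fixed distributions can reveal this term. Let $\tilde g_{\tau'}$ be the treatment density built from another control density $\tilde f$. Convolution contracts $H$, so $H_F(\tau,\tau')\le H(g_\tau,\tilde g_{\tau'})+H(f,\tilde f)$. Hence
\[
mH^2(f,\tilde f)+nH^2(g_\tau,\tilde g_{\tau'})\ge\frac{mn}{N}H_F^2(\tau,\tau'),
\]
and two-point arguments stop at order $1/k$.

We finish with the distributions simulated by Lubich, Jeske and Yao$^4$. A density is $PF_3$ if $\det[f(x_i-y_j)]\ge0$ for all increasing sequences $(x_i)$ and $(y_j)$ of a common length at most three. The same condition with length at most two is log-concavity. The normal, logistic, Laplace and exponential densities are all $PF_3$; see Karlin$^{14}$.

\begin{prop}\label{pf}
If $f$ is $PF_3$, then for every $\tau\in\Theta$, with probability at least $1-1/k$,
\[
\sup_{\tau'\in\CR}H_F^2(\tau,\tau')\lesssim L^2/k.
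\]
If also $\theta>0$ and $0<K\le1$, then on the same event every $(\theta',\delta')\in\CR$ satisfies
\[
|\theta'-\theta|\lesssim\frac{L}{\theta\sqrt{kK^3}}\quad\text{for Laplace }F,\qquad
|\theta'-\theta|\lesssim\frac{L}{\theta\sqrt{kK}}\quad\text{for exponential }F.
\]
\end{prop}

Proposition \ref{pf} is proved in Appendix D. For fixed $\theta\in(0,1)$ and small $K$, the asymptotic standard error of the moment estimator$^4$ of $\theta$ is of order $(nK^4)^{-1/2}$. That formula calls for about $K^{-4}$ patients per group to reach a given accuracy. Up to logarithms, $\CR$ needs at most order $K^{-3}$ for Laplace responses and $K^{-1}$ for exponential responses, without being told which distribution applies.

\section{Summary}

A single confidence region for the responder fraction and the shift is valid for every control distribution. Over log-concave control distributions it has the smallest possible worst-case Hellinger radius, up to logarithms, for all relative group sizes. In a balanced trial, not knowing $F$ multiplies the worst-case squared radius by about $n^{1/20}$. The loss becomes logarithmic if there are $n^{5/4}$ controls, if $K$ is bounded away from zero, or if the density is $PF_3$.

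\section{Future Work}

For $m=n$ and fixed $\alpha$, our bounds differ by a factor of order $(\log n)^{19/20}$, and we have not determined whether it can be removed. The constants have not been optimized. The sample splitting and auxiliary randomization will cost efficiency in moderate samples, so a numerical study of less wasteful versions would be useful. With several response levels, the remainder corresponding to $R$ need not have one sign, and the optimal exponent may be different.

\section*{Appendix A: Proof of Proposition \ref{dec}}

From \eqref{mod}, $D=\theta_1P_1-\theta_2W$. Hence
\[
D'-\frac{W'}WD=\theta_1\,\frac{P_2P_1'-P_1P_2'}{W}=-R,
\]
because $P_1'=f_0-f_1$ and $P_2'=f_1-f_2$. The inequalities $R\le\theta_1f_1\le2q$ and the cases $\delta_1\in\{0,\delta_2\}$ follow from the definition of $R$.

Otherwise, let $Z_1$ and $Z_2$ be independent with law $F$ conditioned on $[x-\delta_1,x]$ and on $[x-\delta_2,x-\delta_1]$, respectively. Then $P_j'(x)/P_j(x)=E\psi(Z_j)$, so
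\[
R=\theta_1\frac{P_1P_2}{W}E\{\psi(Z_2)-\psi(Z_1)\}=\theta_1\frac{P_1P_2}{W}\int\Pr(Z_2<t<Z_1)\,\mu(dt).
\]
This is \eqref{green}, and it shows that $R\ge0$. On $[t,t+\delta_1]$ we have $\Gamma=a/(a+b)$, where $a=F_0(x)-F(t)$ increases in $x$ and $b=F(t)-F_1(x)$ decreases. Thus $\Gamma$ increases there. The other side of the peak is symmetric.

Log-concavity implies that $f/F$ is nonincreasing and $f/(1-F)$ is nondecreasing. The first fact gives $f_j\ge F_jf_0/F_0$ for each $j$. Since $Q$ is a mixture of the $F_j$ and $W=F_0-F_2$, it follows that $W'/W\le f_0/F_0\le q/Q$. The second fact gives $-W'/W\le f_2/(1-F_2)\le q/(1-Q)$ in the same way. This proves the bound on $S$. \hfill$\square$

\section*{Appendix B: Proof of Proposition \ref{cov} and Theorem \ref{up}}

\noindent\textbf{Proof of Proposition \ref{cov}.}
Given the pilot sample, $\mathcal A$ is fixed and the $2s$ variables $X_i^\tau,Y_i$ are iid from $G_\tau$. Their law is invariant under swaps within pairs, and $T_e(\tau)$ is the value of $T_{(1,\dots,1)}(\tau)$ after swapping the pairs with $e_i=-1$. The proportion in step 4 is therefore a valid randomization $p$-value. \hfill$\square$

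\medskip
\noindent\textbf{Proof of Theorem \ref{up}.}
Step 1 contains all of the probability. The later steps are deterministic.

\subsection*{Step 1: Uniform deviations}

Consider the sets $\{(x,v):x+\delta'1\{v\le\theta'\}\in A\}$ with $A\in\mathcal A$ and $\tau'\in\Theta$. For any pilot sample, they cut out at most $k^C$ subsets of any $2s$ points $(x_i,v_i)$. Indeed, $c_{w,\rho}$ is a step function with breaks at $V_l+jw$, $|j|\le2$. Once the type of the interval $I$ is fixed, the subset is determined by
\begin{itemize}
\item the position of $\theta'$ among the $v_i$;
\item the weak ordering of the endpoints of $I$ and the numbers $x_i+jw$, $x_i+\delta'+jw$ and $V_l+jw$, $|j|\le3$;
\item the signs of $2a_0\rho-a_1\rho^2-a_2-\lambda\rho$ for integers $0\le a_0,a_1,a_2\le M$.
\end{itemize}
These are the signs of $k^{O(1)}$ polynomials of degree at most two in seven real parameters. By Warren's theorem$^{15}$, $\ell$ such polynomials have $O(\ell^7)$ sign patterns, which proves the claim.

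By Hoeffding's inequality, the proportion of $e$ with $T_e(\tau')\ge t$ is thus at most $2k^Ce^{-t^2/2}$. So $T_{(1,\dots,1)}(\tau')\lesssim\sqrt L$ for all $\tau'\in\CR$. Since $|\sqrt a-\sqrt b|\le|a-b|/\sqrt{a+b}$, the square roots of the two counts in any $A\in\mathcal A$ then differ by $O(\sqrt L)$.

We use the relative Vapnik--Chervonenkis inequality (Theorem 5.1 of Boucheron, Bousquet and Lugosi$^{16}$). If a class cuts out at most $\mathcal N$ subsets of any $2\ell$ points, then the empirical measure $\hat P$ of $\ell$ iid observations from $P$ satisfies, with probability at least $1-\eta$,
\[
\sup_A\Big|\sqrt{\hat P(A)}-\sqrt{P(A)}\Big|\le2\sqrt{\log(8\mathcal N/\eta)/\ell}.
\]
Take $\eta=1/(3k)$. Apply the inequality to the pilot sample and the class of intervals. Conditionally on the pilot, apply it to the $Y_i$ and to the pairs $(X_i,U_i)$. For every $F$ we obtain an event of probability at least $1-1/k$ on which
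\begin{align}
|b_w(u)-Eb_w(u)|&\lesssim\sqrt{L\,Eb_w(u)}+L&&\text{for all }u,w, \label{pilot}\\
|G_\tau(A)-G_{\tau'}(A)|&\le\epsilon\sqrt{\{G_\tau(A)+G_{\tau'}(A)\}/2}&&\text{for all }A\in\mathcal A,\ \tau'\in\CR. \label{scan}
\end{align}
Here $\epsilon=C_1\sqrt{L/k}$ for an absolute $C_1\ge1$. We may assume $\epsilon\le1/2$, since otherwise \eqref{upper} is trivial. Note that $\log(1/\epsilon)\le L$.

It suffices to treat positive smooth $f$. Convolving a general log-concave $f$ with $N(0,1/j)$ gives positive smooth log-concave densities that converge to $f$ in $L^1$. For fixed $m$ and $n$, the law of the data then converges in total variation, $H_F$ converges uniformly on $\Theta^2$, and $K$ converges. The construction of $\CR$ does not involve $F$, so the theorem passes to the limit after doubling its constant.

From now on we assume \eqref{pilot} and \eqref{scan} and fix $\tau'\in\CR$. We label $\{\tau,\tau'\}$ as $\{\tau_1,\tau_2\}$ and use the notation of Section 2.2. If $\delta_2=0$ there is nothing to prove.

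\subsection*{Step 2: Reduction to $R$ and division into blocks}

Applying \eqref{scan} to half-lines gives $|D|\le\epsilon\sqrt{Q^*}$. By \eqref{SR}, $|S|\le\epsilon q/\sqrt{Q^*}$. For any Borel set $A$,
\[
\int_A\frac{q}{\sqrt{Q^*}}\le2\int_0^{Q(A)/2}v^{-1/2}\,dv=\sqrt{8Q(A)}.
\]
Since $R=S-D'$, it follows from \eqref{scan} that
\begin{equation}
\int_AR\le4\epsilon\sqrt{Q(A)}\qquad\text{for all }A\in\mathcal A. \label{RA}
\end{equation}
Also $|D'|\le\min(|S|,2q)+R$, and therefore
\begin{equation}
H_F^2(\tau,\tau')\le\int\frac{(D')^2}{q}\lesssim\int_0^1\min\Big(\frac{\epsilon^2}{v^*},1\Big)dv+\int\frac{R^2}{q}\lesssim L\epsilon^2+\int\frac{R^2}{q}. \label{red}
\end{equation}
By \eqref{SR}, $R^2/q\le2\theta_1f_1$. We may thus assume $\theta_1>\epsilon^2$ and $0<\delta_1<\delta_2$. At a cost of $4\epsilon^2$, we may also restrict the last integral to the bounded interval $\mathcal X=\{x:F_1(x)^*\ge\epsilon^2\}$.

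The function $\mathcal I=f\circ F^{-1}$ is positive and concave on $(0,1)$, because its derivative is $\psi\circ F^{-1}$. This description of log-concavity is used by Bobkov$^{17}$. Positivity and concavity give
\begin{equation}
f\ge\|f\|_\infty F^*,\qquad|\psi|\le f/F^*,\qquad|\mathcal I(v)-\mathcal I(v_0)|\le\mathcal I(v_0)\,|v-v_0|/v_0^*. \label{iso}
\end{equation}

As in Wang and Gao$^{10}$, we work between dyadic quantiles. Cut $\mathcal X$ where $F_1^*$ is a power of $1/2$, and cut each part into 100 intervals of equal $F_1$-mass. We call these intervals blocks. In each block $J$ choose a point $x_J$ and put $p=p_J=F_1(x_J)^*$. There are $O(L)$ blocks, and
\begin{equation}
F_1(J)\le p_J/100,\qquad\sum_Jp_J^{1/20}\lesssim1. \label{blocks}
\end{equation}
Call $J$ a large-shift block if $W>p/100$ throughout $J$, and a small-shift block otherwise.

\subsection*{Step 3: Large-shift blocks}

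We show that these blocks together contribute $O(L^2\epsilon^2)$ to $\int R^2/q$.

The function $P_1$ is unimodal, since $f_0/f_1$ is nonincreasing. On $\mathcal X$,
\[
\tfrac12\epsilon^2\min(1,\delta_1\|f\|_\infty)\le P_1\le\min(1,\delta_1\|f\|_\infty).
\]
For the lower bound, either $P_1(x)\ge\epsilon^2/2$, or $F^*\ge\epsilon^2/2$ on $[x-\delta_1,x]$ and \eqref{iso} applies. The same statements hold for $P_2$, with $\delta_2-\delta_1$ in place of $\delta_1$. Next write $q=\sum_{j=0}^2a_jf_j$ with $a_j\in[0,1]$. On $\mathcal X$ we have $q\ge\theta_1f_1/2\ge\epsilon^4\|f\|_\infty/2$. Thus $q\asymp\sum_j\max(a_jf_j,\epsilon^4\|f\|_\infty)$, and each summand is unimodal with $O(L)$ dyadic levels. Consequently $O(L)$ further cuts in total produce pieces on which $P_1$ and $P_2$ vary by at most a factor of two and $q$ varies by a bounded factor.

On a piece of a large-shift block, $\inf P_j\ge p/400$ for some $j\in\{1,2\}$. Cut the piece into eight cells of equal $F_1$-mass. We obtain $O(L)$ cells $E$, each with
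\begin{equation}
F_1(E)\le\tfrac12\inf_EP_j\qquad\text{for some }j\in\{1,2\}. \label{cell}
\end{equation}

Fix a cell. If $t+\delta_1\notin E$, then $\Gamma(\cdot,t)$ is monotone on $E$. Suppose $t+\delta_1\in E$. By \eqref{green}, within $E$ we have $1-\Gamma(x,t)\le F_1(E)/P_1(x)$ to the left of the peak and $1-\Gamma(x,t)\le F_1(E)/P_2(x)$ to the right. By \eqref{cell}, $\Gamma\ge1/2$ on one of these sides. Replacing $\Gamma$ by $1$ on that side makes it monotone and changes it by at most a factor of two. Integrating against $\mu$, we conclude that on $E$ the function $R$ is comparable to the sum of a nonnegative nondecreasing function and a nonnegative nonincreasing function.

It follows that $R(x)$ is at most a constant times the sum of the averages of $R$ over the two intervals into which $x$ divides $E$. By \eqref{RA},
\[
R(x)^2/q(x)\lesssim\epsilon^2/\operatorname{dist}(x,\partial E).
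\]
Also $R^2/q\le4q\lesssim1/|E|$ on $E$. Integrating the smaller of these bounds gives $\int_ER^2/q\lesssim L\epsilon^2$. Summing over the cells proves the claim.

\subsection*{Step 4: Small-shift blocks}

We show that each small-shift block satisfies
\begin{equation}
\int_J\frac{R^2}{q}\lesssim\min\Big\{L\epsilon^2+\epsilon^{3/2}\Big(\frac LM\Big)^{1/5}p^{1/20},\ \frac{\epsilon^2}{K}\Big\}. \label{fine}
\end{equation}

\emph{Normalization.} Our hypotheses and \eqref{fine} are invariant under increasing affine changes of units. Choose units so that $x_J-\delta_1=0$ and $f(0)=p$. By \eqref{iso}, on the interval where $|F-F(0)|\le p/2$ we have
\[
p/2\le f\le3p/2,\qquad|\psi|\le3.
\]
That interval therefore contains $[-1/3,1/3]$. At some point of $J$ we have $W\le p/100$, and at that point $F_0$ and $F_2$ are within $p/50$ of $F(0)$. Hence $\delta_2\le1/50$. By \eqref{blocks}, $J\subset[-1/25,1/25]$.

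For $|x|\le0.3$ we now have $q\asymp p$, $P_1\asymp p\delta_1$ and $P_2\asymp p(\delta_2-\delta_1)$. For $|t|\le1/4$, the function $\Gamma(\cdot,t)$ is comparable to a triangle of height one and base $[t,t+\delta_2]$. Put
\[
\kappa=\theta_1\delta_1(\delta_2-\delta_1)\le\delta_2^2,\qquad z=\frac{R}{p\kappa},\qquad\beta=\frac{\epsilon}{\kappa\sqrt p},\qquad B=\max(\beta,\beta^2).
\]
Then
\begin{equation}
\int_JR^2/q\asymp\epsilon^2\beta^{-2}\int_Jz^2. \label{conv}
\end{equation}
Moreover, \eqref{green} and \eqref{RA} give
\begin{align}
z(x)&\lesssim\mu[x-\delta_2,x]/\delta_2&&\text{for }x\in J, \label{z1}\\
\int_a^{b+\delta_2}z&\gtrsim\mu[a,b]&&\text{for }[a,b]\subset[-1/4,1/4], \label{z2}\\
\int_Az&\lesssim\beta\sqrt{|A|}&&\text{for }A\in\mathcal A,\ A\subset[-0.3,0.3]. \label{z3}
\end{align}
Let $\omega=\mu[-1/4,1/4]\le6$. These three inequalities imply
\begin{equation}
\int_Jz\lesssim\omega\lesssim\min(1,\beta)=\beta^2/B. \label{om}
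\end{equation}
In particular $\int_Jz^2\lesssim\omega^2/\delta_2\lesssim\beta^2/\delta_2$. In the present units $\|f\|_\infty\le1$ by \eqref{iso}. Every density satisfies $\sigma_X\|f\|_\infty\ge1/\sqrt{12}$, so $K\le\sqrt{12}\,\delta_2$. With \eqref{conv}, this proves the second bound in \eqref{fine}.

\emph{What the pilot sample detects.} Let $u\in J$, $2\delta_2\le w\le1/20$ and $\rho=e^{w\psi(0)}$. Taylor's formula for the function $t\mapsto e^{-\psi(0)(t-x)}f(t)$ gives
\begin{multline*}
2f(x)-\rho f(x-w)-\rho^{-1}f(x+w)\\
=\int(w-|t-x|)_+\,e^{-\psi(0)(t-x)}f(t)\big[\mu(dt)-\{\psi(t)-\psi(0)\}^2dt\big].
\end{multline*}
Whichever group it comes from, a pilot observation has the law of $X+Z$, where $X\sim F$ and $Z\in[0,\delta_2]$ are independent. We obtain $Ec_{w,\rho}(u)/M$ by putting $x=u+v-Z$ in the display, integrating over $v\in[0,w]$ and averaging over $Z$. The kernel
\[
t\mapsto\int_0^w(w-|t-u-v+Z|)_+\,dv
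\]
is at most $w^2$, vanishes outside $[u-2w,u+2w]$, and is at least $w^2/8$ on $[u-\delta_2,u]$. On its support $f\asymp p$ and $|\psi-\psi(0)|\le\omega$, and the exponential factor is of order one. Each of the three bins has expected count $O(Mpw)$. Put
\[
\hat\mu_w(u)=\frac{c_{w,\rho}(u)}{Mpw^2},\qquad\xi=\frac{L}{Mp},\qquad\mathcal E(w)=w\omega^2+\sqrt{\xi/w^3}+\xi/w^2.
\]
Using \eqref{pilot}, we conclude that for absolute constants $c_2,C_2>0$,
\begin{equation}
c_2\,\mu[u-\delta_2,u]-C_2\,\mathcal E(w)\le\hat\mu_w(u)\le C_2\,\mu[u-2w,u+2w]+C_2\,\mathcal E(w). \label{see}
\end{equation}

\emph{Levels of curvature.} Let $C_3\ge1$ be a constant to be chosen. For $j\ge0$ define
\begin{gather*}
\bar w=(\xi/B^2)^{1/5},\qquad w_j=\max(2\delta_2,4^{-j}\bar w),\qquad\lambda_j=C_38^jBw_0,\\
J_j=\{x\in J:\lambda_j<\mu[x-\delta_2,x]\le\lambda_{j+1}\}.
\end{gather*}
Suppose that $J_j$ is nonempty. Then $\lambda_j\le\omega\lesssim\min(1,B)$. This gives $w_j\le w_0\lesssim1/C_3$, and also
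\[
8^j\lesssim\frac{\min(1,B)}{B\bar w}\le\xi^{-1/5}\le M^{1/5}.
\]
So only $O(L)$ levels occur. We have $\omega^2\lesssim B$ by \eqref{om}, and $\sqrt{\xi/w_j^3}\le8^jB\bar w\le\lambda_j/C_3$. Since $\lambda_j\le6$, all three terms of $\mathcal E(w_j)$ are $O(\lambda_j/C_3)$. The implied constants here do not depend on $C_3$. We can therefore fix $C_3$ so that $w_j\le1/20$ and $C_2\mathcal E(w_j)\le c_2\lambda_j/4$ at every nonempty level.

For such a level let
\[
A_0=\{u\in J:\hat\mu_{w_j}(u)\ge c_2\lambda_j/2\},\qquad A=A_0+(-3w_j,3w_j).
\]
Then $A\in\mathcal A$ and $A\subset[-1/4,1/4]$. The left inequality in \eqref{see} gives $J_j\subset A_0$. The right inequality and \eqref{z2} give
\[
\int_{u-3w_j}^{u+3w_j}z\gtrsim\lambda_j\qquad\text{for every }u\in A_0.
\]
Choose a maximal subset of $A_0$ whose points are at least $6w_j$ apart, and let $\ell$ be its size. Then $|A|\le18w_j\ell$ and $\int_Az\gtrsim\ell\lambda_j$. Thus $|A|\lesssim(w_j/\lambda_j)\int_Az$. Substituting this into \eqref{z3} gives $\int_Az\lesssim\beta^2w_j/\lambda_j$. By \eqref{z1},
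\[
\int_{J_j}z^2\lesssim\frac{\lambda_j}{\delta_2}\int_Az\lesssim\frac{\beta^2w_j}{\delta_2}.
\]
On the rest of $J$ we have $\mu[x-\delta_2,x]\le\lambda_0$. By \eqref{z1} and \eqref{om}, its contribution is $O(\lambda_0\omega/\delta_2)=O(\beta^2w_0/\delta_2)$. Summing over the levels,
\[
\int_Jz^2\lesssim\beta^2\big(L+\bar w/\delta_2\big).
\]
Finally, $\delta_2^2\ge\kappa=\epsilon/(\beta\sqrt p)$ and $\beta^{5/4}\le B$. Hence
\[
\frac{\bar w}{\delta_2}\le\xi^{1/5}B^{-2/5}\beta^{1/2}p^{1/4}\epsilon^{-1/2}\le\Big(\frac LM\Big)^{1/5}p^{1/20}\epsilon^{-1/2}.
\]
With \eqref{conv}, this proves the first bound in \eqref{fine}.

\subsection*{Step 5: Conclusion}

Combining \eqref{red}, \eqref{blocks}, Step 3 and \eqref{fine}, we obtain
\[
H_F^2(\tau,\tau')\lesssim L^2\epsilon^2+\min\big\{\epsilon^{3/2}(L/M)^{1/5},\ L\epsilon^2/K\big\}.
\]
Either $M\ge N/4$, or $M=k^2$ and $\epsilon^{3/2}(L/M)^{1/5}\lesssim L/k$. In both cases \eqref{upper} follows. \hfill$\square$

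\section*{Appendix C: Proof of Theorem \ref{low}}

We compare two mixtures over control densities by a second-moment calculation, in the tradition of Ingster and Suslina$^{18}$. Compton and Valiant$^9$ hid location information in the randomly placed steps of a unimodal density. Here we use kinks, and both hypotheses are mixtures over their positions.

Let $\Pi f(x)=\{f(x+\delta)+f(x-\delta)\}/2$. Subtract $\delta$ from every treated response. If the control density is $f$, the treated density is then $f$ under $\ta$ and $\Pi f$ under $\tb$. Put $w=N^{-1/5}$ and let $\varphi$ be the standard normal density. We take $\gamma\le1/8$ small and $k$ large. Implied constants do not depend on $\gamma$. Until the last paragraph we assume $k^{-1/4}\le w$, so that $\delta\le\gamma w$ and $r_{m,n}\le2k^{-3/4}w$.

\subsection*{Step 1: The control densities}

Fix a function $\zeta$ that is supported in $[-1,1]$, is smooth away from $0$, equals $-|x|$ on $[-1/2,1/2]$, and has integral zero. Place $\lfloor1/(4w)\rfloor$ disjoint cells of length $4w$ in $[0,1]$. Independently for each cell $i$, draw $u_i$ uniformly from its central interval of length $w$. Define
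\[
\zeta_u(x)=c_0w^2\sum_i\zeta\Big(\frac{x-u_i}{w}\Big),\qquad f_u=\varphi+\zeta_u.
\]
Each bump stays within its cell after up to two applications of $\Pi$.

For a small absolute $c_0>0$, both $f_u$ and $\Pi f_u$ are log-concave densities. Indeed, $(\log\varphi)''=-1$ and $(\log\Pi\varphi)''=-1+\delta^2\operatorname{sech}^2(\delta x)\le-1/2$. The perturbations are supported in $[0,1]$. They and their first two derivatives are $O(c_0)$ away from the kinks, and at each kink the first derivative jumps downward.

Let $f$ be $f_u$ or $\Pi f_u$. Since $(\Pi-1)|x|=(\delta-|x|)_+$, and the smooth part of $f-\Pi f$ is $O(\delta^2)$ near $u_i$,
\[
\int_{u_i-2\delta}^{u_i+2\delta}(f-\Pi f)=c_0w\delta^2+O(\delta^3)\gtrsim w\delta^2
\]
for small $\gamma$. The densities are bounded, so the Cauchy--Schwarz inequality shows that each cell contributes at least a constant times $w^2\delta^3$ to $H^2(f,\Pi f)$. Thus, for every $u$ and both choices of $f$,
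\begin{equation}
H_F^2(\ta,\tb)\gtrsim w\delta^3\gtrsim\gamma^3r_{m,n}. \label{sep}
\end{equation}

\subsection*{Step 2: The two experiments}

Under $\tb$, use the control density $f_u$. Under $\ta$, use $f_u$ if $m\ge n$ and $\Pi f_u$ if $m<n$. In either case, for given $u$, the group of size $\max(m,n)$ has the same density in both experiments. The other group, of size $k$, has density $f_u$ in one and $\Pi f_u$ in the other. We claim that, after averaging over $u$, the total variation distance between the experiments is
\begin{equation}
O(\gamma^2+1/k). \label{tv}
\end{equation}

First replace $\Pi f_u$ by $\varphi+\Pi\zeta_u$ in the group of size $k$. Since
\[
H^2(\Pi f_u,\varphi+\Pi\zeta_u)\lesssim\int\frac{(\Pi\varphi-\varphi)^2}{\varphi}=\cosh(\delta^2)-1\lesssim\delta^4,
\]
this costs $O(\sqrt k\,\delta^2)=O(\gamma^2)$ in total variation. Next give the groups independent Poisson sizes with means $2m$ and $2n$. The original samples can be extracted from these except with probability $O(1/k)$. So it suffices to compare the Poisson experiments. They agree outside the cells, and the data in different cells are independent of each other and of the data outside, even after averaging over $u$.

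\subsection*{Step 3: One cell}

Now let $u$ denote the kink position in a single cell. The observations there form a Poisson process on two copies of the cell, one for each group. Its intensity is $\Lambda_u$ in one experiment and $\Lambda_u+e_u$ in the other. Here $e_u=2k(\Pi-1)\zeta_u$ on the copy for the group of size $k$, and $e_u=0$ on the other copy.

As reference intensity take the geometric mean $\Lambda=\exp(E_u\log\Lambda_u)$, and put $h_u=\Lambda_u-\Lambda$. Then $\Lambda\asymp k$ on the copy that carries $e_u$, and
\begin{equation}
|h_u|+|e_u|\lesssim w^2\Lambda,\qquad\int\Lambda\lesssim Nw,\qquad\int|e_u|\lesssim k\delta^2w,\qquad E_u|e_u(x)|\lesssim k\delta^2. \label{bds}
\end{equation}
The third bound holds because the derivative of a bump has total variation $O(w)$. The fourth follows from the third, since $e_u(x)$ is a function of $x-u$ and $u$ has density at most $1/w$.

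The likelihood ratio of intensity $\Lambda+h$ with respect to $\Lambda$ is $\mathcal L(h)=\exp(-\int h)\prod(1+h/\Lambda)$, the product being over the observed points. With $\langle h,h'\rangle=\int hh'/\Lambda$, we have
\[
E_\Lambda\,\mathcal L(h)\mathcal L(h')=\exp\langle h,h'\rangle.
\]
The two mixture likelihood ratios are $\mathcal L_0=E_u\mathcal L(h_u)$ and $\mathcal L_1=E_u\mathcal L(h_u+e_u)$. By construction $E_u\log(1+h_u/\Lambda)=0$ at every point, which with \eqref{bds} also gives $E_uh_u\lesssim w^4\Lambda$. Since $Nw^5=1$, Jensen's inequality yields the pointwise bound
\begin{equation}
\mathcal L_0\ge\exp\Big(-\int E_uh_u\Big)\gtrsim1. \label{jen}
\end{equation}

Let $v$ be an independent copy of $u$. Put $a_0=\langle h_u,h_v\rangle$, $a_1=\langle h_u,e_v\rangle$, $a_2=\langle e_u,h_v\rangle$ and $a_3=\langle e_u,e_v\rangle$. Expanding the square gives
\[
E_\Lambda(\mathcal L_1-\mathcal L_0)^2=E_{u,v}\,e^{a_0}\big\{(e^{a_1}-1)(e^{a_2}-1)+e^{a_1+a_2}(e^{a_3}-1)\big\}.
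\]
By \eqref{bds}, $|a_0|\lesssim Nw^5=1$ and $|a_1|,|a_2|,|a_3|\lesssim k\delta^2w^3\le1$. By the independence of $u$ and $v$,
\[
E_{u,v}|a_3|\le\int\frac{(E_u|e_u|)^2}{\Lambda}\lesssim k\delta^4w.
\]
Using \eqref{jen} and $kw^5\le1$, the squared Hellinger distance in one cell is at most
\[
E_\Lambda\frac{(\mathcal L_1-\mathcal L_0)^2}{\mathcal L_0}\lesssim k^2\delta^4w^6+k\delta^4w\lesssim k\delta^4w.
\]

\subsection*{Step 4: Conclusion}

Squared Hellinger distance is subadditive over the $O(1/w)$ independent cells. Its total is therefore $O(k\delta^4)=O(\gamma^4)$. Total variation is at most $H$, which proves \eqref{tv}.

Choose $\gamma$ and $k_0$ so that \eqref{tv} is at most $\eta$. The event $\ta\in\CR'$ has probability at least $1-\alpha$ in the averaged $\ta$ experiment. It thus has probability at least $1-\alpha-\eta$ in the averaged $\tb$ experiment, and hence under $(f_u,\tb)$ for some $u$. With \eqref{sep}, this proves the theorem when $k^{-1/4}\le w$.

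If $k^{-1/4}>w$, then $r_{m,n}\le2/k$. Take $\zeta_u=0$. The first replacement in Step 2 then makes the experiments identical, so \eqref{tv} holds. For $f\in\{\varphi,\Pi\varphi\}$ we have $\int x^2(\Pi f-f)=\delta^2$, and the fourth moments are bounded. The Cauchy--Schwarz inequality gives $H^2(f,\Pi f)\gtrsim\delta^4\gtrsim\gamma^4r_{m,n}$, and the proof ends as before. \hfill$\square$

\section*{Appendix D: Proof of Proposition \ref{pf}}

Work on the event \eqref{scan}, which required no assumption on $F$. The first part is a likelihood-ratio thresholding argument of the kind used by Pensia, Jog and Loh$^{19}$ and by Compton and Li$^{13}$. By the variation diminishing property (Chapter 5 of Karlin$^{14}$), a linear combination of three translates of a $PF_3$ density has at most two sign changes. This applies to $\pm D'-vq$ for every $v>0$. So the set $\{\pm D'>vq\}$ is covered by at most two intervals on which $\pm D'\ge vq$. By \eqref{scan}, each such interval $I$ satisfies $vQ(I)\le\epsilon\sqrt{Q(I)}$. Hence $Q(|D'|>vq)\le4\epsilon^2/v^2$, and
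\[
H_F^2(\tau,\tau')\le\int\frac{(D')^2}{q}\le\int_0^22v\min(1,4\epsilon^2/v^2)\,dv\lesssim L\epsilon^2\lesssim\frac{L^2}{k}.
\]

For the second part, choose units so that $f(x)=e^{-|x|}/2$ or $f(x)=e^{-x}1\{x\ge0\}$. Then $\delta\asymp K$. For a smooth compactly supported $\chi$, put $\tilde\chi=\chi-\chi''$ in the first case and $\tilde\chi=\chi-\chi'$ in the second. Integration by parts gives $\int\tilde\chi(x)f(x-v)\,dx=\chi(v)$. Since $q\le1$, the Cauchy--Schwarz inequality yields
\begin{equation}
\big|(\theta'-\theta)\chi(0)+\theta\chi(\delta)-\theta'\chi(\delta')\big|\le2H_F(\tau,\tau')\,\|\tilde\chi\|_2. \label{bump}
\end{equation}
Let $\chi$ be a fixed smooth bump, rescaled to equal one at its center and to vanish at distance $\delta/2$ or more from it. The right side of \eqref{bump} is then a number $a$ that does not depend on the center. We have $a\lesssim L(kK^3)^{-1/2}$ in the Laplace case and $a\lesssim L(kK)^{-1/2}$ in the exponential case.

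If $a<\theta$, centering the bump at $\delta$ shows that $\delta'>\delta/2$. Centering it at $0$ then gives $|\theta'-\theta|\le a$. If $a\ge\theta$, then $|\theta'-\theta|\le1\le a/\theta$. In both cases $|\theta'-\theta|\le a/\theta$. \hfill$\square$

\section*{References}

\noindent
1. Good, P. I. Detection of a treatment effect when not all experimental subjects will respond to treatment. \textit{Biometrics 35} (1979), 483--489.\\
2. Boos, D. D., and Brownie, C. Mixture models for continuous data in dose-response studies when some animals are unaffected by treatment. \textit{Biometrics 47} (1991), 1489--1504.\\
3. Jeske, D. R., and Yao, W. Sample size calculations for mixture alternatives in a control group vs.\ treatment group design. \textit{Statistics 54} (2020), 97--113.\\
4. Lubich, B., Jeske, D., and Yao, W. Method of moments confidence intervals for a semi-supervised two-component mixture model. arXiv:2107.06503 (2021).\\
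5. Chen, J. Optimal rate of convergence for finite mixture models. \textit{Annals of Statistics 23} (1995), 221--233.\\
6. Feller, A., et al. Weak separation in mixture models and implications for principal stratification. arXiv:1602.06595 (2016).\\
7. Huang, R. Detecting sparse heterogeneous mixtures in a two-sample problem. arXiv:2011.13496 (2020).\\
8. Saha, R., Das, P., and Laha, N. Revisiting the two-sample location shift model with a log-concavity assumption. arXiv:2311.18277 (2023).\\
9. Compton, S., and Valiant, G. Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730 (2025).\\
10. Wang, Q., and Gao, C. Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749 (2026).\\
11. Doss, C. R., and Wellner, J. A. Global rates of convergence of the MLEs of log-concave and $s$-concave densities. \textit{Annals of Statistics 44} (2016), 954--981.\\
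12. Kim, A. K. H., and Samworth, R. J. Global rates of convergence in log-concave density estimation. \textit{Annals of Statistics 44} (2016), 2756--2779.\\
13. Compton, S., and Li, J. Density estimation for Hellinger via minimum-distance estimators: mixtures of Gaussians, log-concave, and more. arXiv:2606.11469 (2026).\\
14. Karlin, S. \textit{Total Positivity, Volume I}. Stanford University Press (1968).\\
15. Warren, H. E. Lower bounds for approximation by nonlinear manifolds. \textit{Transactions of the American Mathematical Society 133} (1968), 167--178.\\
16. Boucheron, S., Bousquet, O., and Lugosi, G. Theory of classification: a survey of some recent advances. \textit{ESAIM: Probability and Statistics 9} (2005), 323--375.\\
17. Bobkov, S. Extremal properties of half-spaces for log-concave distributions. \textit{Annals of Probability 24} (1996), 35--48.\\
18. Ingster, Yu. I., and Suslina, I. A. \textit{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer (2003).\\
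19. Pensia, A., Jog, V., and Loh, P.-L. Communication-constrained hypothesis testing: optimality, robustness, and reverse data processing inequalities. \textit{IEEE Transactions on Information Theory 70} (2024).

\end{document}
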